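# Design-specific limits for profile control charts from sparse and irregular Phase I data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When profiles are measured at sparse and irregular locations, the false alarm probability of a control chart depends on where the new profile is measured. Calibration might therefore seem to require Phase I profiles measured at similar locations. This paper shows that it does not. Suppose that each of $n$ Phase I profiles is measured at $m$ random sites out of $G$, so that a site is visited $d=nm/G$ times on average. Consider a chart that combines location, maximal deviation and cumulative deviation about a slightly randomized median. Its design-specific false alarm probabilities and limits can be estimated consistently, uniformly over all profile distributions, if and only if $d\to\infty$. No smoothness, moment, stationarity or dependence condition is needed. Far fewer profiles than sites can suffice, even when none of them shares two sites with the new profile. On large grids the minimax error is $d^{-1/4}$, up to a power of $\log d$, when $m$ is bounded. For the band chart this rate holds for every $m\ge3$.

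**Keywords:** Conditional calibration, functional data, minimax rates, profile control charts, sparse designs.

## 1. Introduction

A control chart is useful only if its false alarm probability is known. In statistical process control this probability is learned from in-control products in Phase I, and the resulting limits are used to screen new products in Phase II. In profile monitoring, each product is described by a curve [Woodall (2007)]. The false alarm probability then depends on the joint distribution of all the measurements along that curve.

Most methods handle this distribution through a model. Zou, Tsung and Wang (2008) take the errors within a profile to be independent. Qiu, Zou and Wang (2010) use nonparametric mixed effects, and Iguchi, Stewart and Chicken (2025) use Gaussian process expansions. Wei, Zhao and Lin (2012) allow general weak dependence. They center each profile at its median, score its location, largest residual and total absolute residual, and take empirical quantiles of the Phase I scores as limits. They point out that this presumes enough Phase I profiles measured at locations similar to those of the new one, and they leave sparse, irregular designs as an open problem.

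The obstacle is a matter of dimension. There are about $\binom Gm$ possible designs, so a close match is almost never available. A single limit for all designs controls only the average false alarm probability. For example, if all false alarms come from $G/(10m)$ sites, the designs that contain one of these sites raise alarms at ten times the average rate or more.

This paper determines when design-specific calibration is possible for arbitrary profiles on a finite set of sites. The answer depends only on the pooled design: *each site must be visited many times on average, and nothing more is needed.* The required number of profiles is thus of order $G/m$, with no logarithmic factor. The proof shows that the false alarm probability depends on the design, approximately, through a bounded number of functions of one site. These functions can be found from pairs of measurements.

Section 2 describes the model, the estimator and the two main theorems. Section 3 applies them to designs with no close match, compares them with earlier work, and gives two charts that need more data. Section 4 is a discussion. The conditions and all proofs are in the Appendices.

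## 2. Proposed methodology

### 2.1. Modeling Phase I profiles

#### 2.1.1. Representation of profiles and designs

Let $\mathcal X=\{1,\dots,G\}$ be the sites. An in-control profile is a random vector $Y\in\mathbb R^{\mathcal X}$, measurement error included, whose law $\Pi$ is completely unknown. It is observed on a *design* $X=(X_1,\dots,X_m)$ of independent uniform sites. Phase I consists of $n$ such records. Throughout,
$$3\le m\le G,\qquad d=nm/G .$$

Fix a reference profile $\mu$, a reference deviation $s>0$, a reference center $\delta_0$ and weights $\lambda_0,\lambda_1,\lambda_2\ge0$. For a center $c$, put $e_l(c)=|Y(X_l)-c-\mu(X_l)|/s(X_l)$. We combine the three deviation measures of Wei, Zhao and Lin (2012) into
$$R(c)=\max\Big\{\lambda_0|c-\delta_0|,\ \lambda_1\max_l e_l(c),\ \lambda_2\sum_l e_l(c)\Big\}.\tag{1}$$
Any three positive screening thresholds correspond to a choice of the weights.

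The score is $R=R(\delta^*)$, where $\delta^*$ is the measured value of rank
$$k=\lceil m/2\rceil+\xi,\qquad \xi\text{ uniform on the integers in }[-\rho\sqrt m,\rho\sqrt m].$$
The choice $\rho=0$ gives the sample median. A small $\rho>0$ moves its rank by a small fraction of its sampling error. Section 3.3 shows that this randomization cannot be dropped. We also consider the uncentered *band chart*, with score $\max_l|Y(X_l)-\mu(X_l)|/s(X_l)$.

The target is $F(t\mid x)=P(R\le t\mid X=x)$, so that $1-F(t\mid x)$ is the false alarm probability of the limit $t$ on the design $x$. With $X$ the design of a new profile, define
$$\operatorname{risk}(\hat F)=\sup_\Pi\ \sup_t\ E\,\big|\hat F(t\mid X)-F(t\mid X)\big| .$$

#### 2.1.2. Stepwise estimation

Inner products, norms and variances of functions on $\mathcal X$ or $\mathcal X^m$ refer to the uniform distribution. Steps 1 and 2 use one half of the Phase I profiles, and Step 3 uses the other half. The integers $J,r,\nu$ below depend only on $\rho$ and the desired accuracy.

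**Step 1: Construction of features.** Call the first $\lfloor m/2\rfloor$ measurements of a profile its *pilot*. Lemma 2 turns the pilot into $J$ complex functions $b_j(x,Y(x))$ of modulus at most one. They are built from order statistics and clipped, rescaled residuals. Choose one of their $2J$ real and imaginary parts at random and call it $\beta(x)$. Its value is known at every measured site.

**Step 2: Estimation of principal components.** From the remaining measurements form two groups of $p=\lfloor m/8\rfloor$ disjoint pairs. Let $\Delta_j$ denote the difference across the $j$th pair of the first group. For $v:\mathcal X\to\mathbb R$, put
$$L(v)=p^{-1/2}\sum_{j=1}^p\omega_j\,\Delta_jv,\qquad \omega_j=\Delta_j\beta\prod_{j'\ne j}\Big\{1-\tfrac14(\Delta_{j'}\beta)^2\Big\}.\tag{2}$$
Define $L'(v)$ likewise from the second group. Let $\psi$ clip a number to $[-d^{1/4},d^{1/4}]$, and let $\hat Q(v)$ be the average of $\psi(L(v))\psi(L'(v))$ over the profiles.

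Choose a subspace of dimension at most $r$ that minimizes the maximum of $\hat Q$ over the unit ball of its orthogonal complement. Add the constants to it, and call the result $V$.

**Step 3: Estimation of $F$.** Let $W$ be the span of the constants and the functions
$$x\mapsto\sum_{l_1,\dots,l_i\text{ distinct}}v_1(x_{l_1})\cdots v_i(x_{l_i}),\qquad i\le\nu,\quad v_1,\dots,v_i\in V.$$
Its dimension is at most $(r+1)^\nu$. For an orthonormal basis $\{f_a\}$ of $W$, put
$$\hat F(t\mid x)=\sum_a\hat c_a(t)f_a(x),\tag{3}$$
where $\hat c_a(t)$ is the average of $\mathbf 1\{R\le t\}f_a(X)$ over the second half of the profiles.

These steps apply when $m$ is at least a constant $m_0$. For smaller $m$ we use the estimator of Theorem 2(ii).

### 2.2. Construct design-specific control charts

Set aside $q=\lceil2/\varepsilon^2\rceil$ Phase I profiles, with scores $t_1,\dots,t_q$, and compute $\hat F$ from the others. For a level $\alpha\in(\varepsilon,1)$, define the limit
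$$\hat c(x)=\min\{t_j:\hat F(t_j\mid x)\ge1-\alpha+\varepsilon/2\},\qquad\min\emptyset=\infty.\tag{4}$$
Write $c_\alpha(x)=\min\{t:F(t\mid x)\ge1-\alpha\}$ for the ideal limit and $H$ for the unconditional law of $R$.

**Theorem 1.** *Assume Conditions 1–3 of Appendix A. For every $\varepsilon\in(0,1)$ and $\rho\in(0,1/4]$ there is a constant $d_0(\varepsilon,\rho)$ such that (i) and (ii) hold whenever $d\ge d_0$.*

*(i) The estimator of Section 2.1.2 satisfies $\operatorname{risk}(\hat F)\le\varepsilon$.*

*(ii) For every $\Pi$, with probability at least $1-\varepsilon$ over Phase I and the new design, the limit (4) satisfies*
$$F(\hat c(X)\mid X)\ge1-\alpha\qquad\text{and}\qquad H\{t:c_{\alpha-\varepsilon}(X)<t<\hat c(X)\}\le\varepsilon.\tag{5}$$

*(iii) Conversely, for any $d$ and $\rho$, if $\varepsilon<e^{-2d}/36$, then no estimator satisfies (i) and no limit satisfies (ii).*

The constant $d_0$ does not depend on $G$, $m$, $\mu$, $s$, $\delta_0$ or the weights. Hence $d\to\infty$ is necessary and sufficient, however $m$ and $G$ vary.

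The first inequality in (5) says that the limit is valid for the design at hand. The second says that it exceeds an ideal limit by at most $\varepsilon$ on the percentile scale of in-control scores. For instance, suppose $H$ is continuous and $F(\cdot\mid x)$ has density at most $A$ with respect to $H$. Then the false alarm probability lies between $\alpha-(1+A)\varepsilon$ and $\alpha$.

The method rests on three facts. First, for any fixed profile, the decision of the chart is close to a combination of boundedly many products $\prod_lb(x_l)$. Second, a pilot guesses suitable factors $b$ with probability bounded away from zero. Consistent estimation is not available, because the factors depend on quantiles of order $1/m$. Third, the weights in (2) keep the trace of the resulting covariance bounded even when the guess is wrong. A bounded number of principal components therefore captures what the correct guesses have in common.

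The next theorem gives rates. Here and below, $c$ and $C$ denote positive absolute constants unless stated otherwise.

**Theorem 2.** *Assume Conditions 1–3, and let $d\ge1$ and $\rho\in[0,1/4]$.*

*(i) If $G/m\ge C\sqrt d$, every estimator has risk at least $c\,d^{-1/4}$. This also holds for the band chart.*

*(ii) There is an estimator such that, for every $\Pi$,*
$$E\sup_t|\hat F(t\mid X)-F(t\mid X)|\le C\{m\log(ed)/d\}^{1/4}.$$
*This part holds for an arbitrary, unknown law of the design on $\mathcal X^m$.*

*(iii) For the band chart there is an estimator with risk at most $C\,d^{-1/4}\{\log(ed)\}^{3/4}$.*

**Summary of the screening procedure.**

1. Compute $\hat F$ from Phase I.
2. Compute the limit (4) from the locations of the new profile.
3. Signal if the score of the new profile exceeds that limit.

## 3. Application

### 3.1. Designs with no close match in Phase I

The probability that some Phase I design shares two sites with the new design is at most
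$$n\binom m2\Big(\frac mG\Big)^2\le\frac{dm^3}{2G}.$$
Suppose that $d\to\infty$ and $dm^3/G\to0$. With probability tending to one, no two sites of the new design have ever been measured on the same product. Theorem 1 still gives consistent limits for a score that depends on the joint law of all $m$ measurements. If also $d=o(m)$, then $n=o(G)$.

### 3.2. Comparisons with other approaches

Sparse functional data analysis borrows strength across locations by smoothing [Yao, Müller and Wang (2005)]. Here the sites need have no geometry at all.

Conformal prediction studies the related goal of validity given a pattern of missing values. Zaffran et al. (2023) obtain it from calibration records whose observed set contains that of the test record. In our setting such records are almost never available. Zaffran et al. (2024) prove hardness results for rare patterns and give methods that rely on further assumptions. Fan et al. (2026) study guarantees conditional on single coordinates and on previously observed patterns. Theorem 1 concerns most designs, including unseen ones, and it also bounds the excess of the limit.

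For the band chart, the false alarm probability is a coverage function of the design. Badanidiyuru et al. (2012) show that coverage functions have small approximations and can be learned from polynomially many examples. Feldman and Kothari (2014) give efficient learning algorithms when each site is included with probability one half. Those works observe the value of the function. We observe one random profile on a sparse design, and we use its individual measurements to reach the order $G/m$.

Several ingredients have precedents.

- Rabani, Schulman and Swamy (2014) use second moments to reduce the dimension of a mixture with finitely many components. Cao, Liang and Valiant (2023) recover the row space of a low-rank matrix from two entries per row. Step 2 is in the same spirit, but no rank is assumed.
- The split into a center and rare tails in Lemma 1 follows Kolmogorov (1956).
- Theorem 2(ii) combines approximation by sampling with the selection method of Yatracos (1985).
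- The signed weights in Theorem 2(iii) resemble those of population recovery [Polyanskiy, Suresh and Wu (2017)].
- The exponent $1/4$ also occurs in max-norm matrix completion [Cai and Zhou (2016)].

### 3.3. Two charts that need more data

Theorem 1 depends on the form of the score.

**Proposition 1.** *Let $G=m^2$ and let $m\to\infty$ through even values. In each case below $d\to\infty$, but the minimax risk stays bounded away from zero.*

*(a) The score is (1) with $\rho=0$, $(\lambda_0,\lambda_1,\lambda_2)=(0,0,1)$, $\mu\equiv-2$ and $s\equiv1$, and $n=\lfloor(m\log m)/10\rfloor$.*

*(b) The score is the largest absolute difference between measured neighboring sites (zero if there are none), and $n=G/2$.*

Part (a) shows that Theorem 1 is false for the unrandomized median, although Theorem 2(ii) still covers that chart. Part (b) shows that a chart based on neighboring pairs can need order $G$ profiles.

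## 4. Discussion

Design-specific calibration of the three-score chart requires dense pooled locations, but it does not require similar individual designs. The error probability is averaged over the new design, so a small fraction of designs may be poorly calibrated.

Some questions remain. First, the constant $d_0(\varepsilon,\rho)$ given by the proof is very large. The exact rate for the three-score chart with growing $m$ is not determined here. Second, the estimators involve optimization problems for which we claim no efficient algorithm, and we report no numerical study. Finally, letting $G\to\infty$ in Theorem 1(iii) shows that some regularity is needed on a continuum of locations. How much is needed is a separate question.

## Appendix A: Conditions of Theorems 1 and 2

**Condition 1 (Sampling condition).** The triples $(Y,X,\xi)$ of the Phase I profiles and the new profile are independent and identically distributed. Within a triple, the three components are independent. The law of $Y$ is arbitrary.

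**Condition 2 (Location condition).** The coordinates of $X$ are independent and uniform on $\mathcal X$.

**Condition 3 (Chart condition).** The quantities $\mu,s,\delta_0,\lambda_0,\lambda_1,\lambda_2$ are fixed, and $\lambda_1+\lambda_2>0$.

The quantities in Condition 3 may be estimated from separate data and conditioned upon. They need not describe $\Pi$ correctly.

## Appendix B: Proofs

We use symmetrization and three standard facts. The $\epsilon$'s below are independent random signs.

**(F1)** [Esseen (1968).] For i.i.d. $W_l$ and $h>0$,
$$\sup_tP\Big(t\le\sum_{l\le m}W_l\le t+h\Big)\le Ch\,\big[mE\min\{(W_1-W_2)^2,h^2\}\big]^{-1/2}.$$

**(F2)** [Ledoux and Talagrand (1991).] If the $\psi_i$ are 1-Lipschitz on $\mathbb R$ and vanish at zero, then $E\sup_t|\sum\epsilon_i\psi_i(t_i)|\le2E\sup_t|\sum\epsilon_it_i|$, where $t$ ranges over any bounded set. For 1-Lipschitz functions on subsets of $\mathbb R^2$, Maurer (2016) gives $E\sup_t\sum\epsilon_i\psi_i(t_i)\le\sqrt2E\sup_t\sum(\epsilon_{i1}t_{i1}+\epsilon_{i2}t_{i2})$.

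**(F3)** For $N\ge a$, any $N$ affine functions on $\mathbb R^a$ have at most $(CN/a)^a$ sign patterns. A class of functions bounded by one, with at most $M$ restrictions to any $n$ points, has expected uniform deviation at most $C\sqrt{\log(2M)/n}$.

### B.1. Approximating a sum or a maximum

In B.1 and B.2 the profile $y$ is fixed. Attach an independent uniform tag $U_l$ to each measurement, and write $Z_l=(X_l,y(X_l),U_l)$.

Let $a=(a_1,\dots,a_J)$ be real functions of one measurement, called *features*. They are *admissible* if $m\operatorname{Var}a_j(Z)\le J$ for all $j$. A function is *$J$-simple* if it equals $T(\sum_la(Z_l))$ for a trigonometric polynomial $T:\mathbb R^J\to[0,1]$ of degree at most $J$ in each variable.

**Lemma 1.** *For $\varepsilon,\gamma\in(0,1)$ there are $J,m_0$ and $\eta>0$ with the following property. Let $m\ge m_0$, and let $w$ be a real function of one measurement. There is a rule that computes $J$ features from at most $\gamma m$ auxiliary measurements and that, for every $y$, succeeds with probability at least $\eta$. Success means that the features are admissible and that, for every $t$, each of*
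$$\mathbf 1\Big\{\sum_{l\le m}w(Z_l)\le t\Big\},\qquad\mathbf 1\Big\{\max_{l\le m}w(Z_l)\le t\Big\}$$
*is within $\varepsilon$ in $L^1$ of a $J$-simple function.*

*Proof.* It suffices to obtain error $C\varepsilon$. Put
$$N=\lfloor\gamma m/3\rfloor,\qquad K=\max(2/\varepsilon^2,64/\gamma),\qquad q=\lceil K/\varepsilon\rceil .$$

*Tail bins.* Order measurements by $w$, breaking ties by the tag. Let $z_1\prec\dots\prec z_N$ be $N$ ordered auxiliary measurements. Form the $2q$ bins
$$(-\infty,z_1],\ (z_1,z_2],\dots,(z_{q-1},z_q]\qquad\text{and}\qquad[z_{N-q+1},z_{N-q+2}),\dots,[z_N,\infty).$$
Their probabilities are uniform spacings, whatever $y$ and $w$ are. Multiplied by $m$, they converge in law to independent exponential variables. So for large $m$, with probability bounded below, every bin has probability between $K/(qm)$ and $2K/(qm)$. Work on this event.

On each bin, replace $w$ by its value at the closed endpoint, and call the result $w^*$. Change $w(Z_l)$ to $w^*(Z_l)$ one index at a time. Given the other terms, either event in the lemma has the form $\{w(Z_l)\le t'\}$. At most one bin contains values on both sides of $t'$. The $m$ changes therefore alter the indicator with probability at most $2K/q\le2\varepsilon$.

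*Scale.* Let $w^\circ$ be $w$ clipped to $[w(z_q),w(z_{N-q+1})]$. Let $\Lambda$ be the length of this interval, $\sigma^2=\operatorname{Var}w^\circ$ and $\tau=\sigma\sqrt m$. Each endpoint carries mass at least $K/m$, so $\sigma^2\ge K\Lambda^2/(2m)$. That is,
$$\Lambda^2\le2\tau^2/K\le\varepsilon^2\tau^2.\tag{6}$$
Let $\hat\sigma^2$ be half the average squared difference of $w^\circ$ over $N$ further auxiliary pairs. It is unbiased, and for large $m$ its variance is at most $\Lambda^2\sigma^2/(2N)\le\sigma^4/16$. Hence $|\hat\sigma^2-\sigma^2|\le\sigma^2/2$ with probability at least $3/4$. Work on this event too.

Take as features $a_0=w^\circ/(q\hat\sigma\sqrt m)$, with $a_0=0$ if $\hat\sigma=0$, and the indicators of the bins multiplied by $2\pi/q$. They are admissible once $J$ is large enough.

*Smoothing.* The sum $S=\sum_lw^*(Z_l)$ equals $\sum_lw^\circ(Z_l)$ plus a linear function of the bin counts. Suppose $\sigma>0$. Differences of $w^*$ are at least as large in absolute value as those of $w^\circ$. So (6) and (F1), with $h=\varepsilon\tau$, give
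$$P(t\le S\le t+\varepsilon\tau)\le C\varepsilon .$$
At a cost of $C\varepsilon$, replace $\mathbf 1\{S\le t\}$ by the function of $S$ that falls linearly from 1 to 0 on $[t,t+\varepsilon\tau]$. If $\sigma=0$, the indicator is already a function of the counts. The maximum of $w^*$ is determined by the counts unless all upper bins are empty, which has probability at most $e^{-K}\le\varepsilon$.

In every case we now have a $[0,1]$-valued function of $\theta=\sum_la(Z_l)$ that is $(2q/\varepsilon)$-Lipschitz in $\theta_0$. Except with probability $2/q^2+4K/q\le5\varepsilon$, we have $|\theta_0-E\theta_0|\le1$ and all counts are less than $q$. This set of values of $\theta$ embeds in the torus $(\mathbb R/2\pi\mathbb Z)^{2q+1}$. Distinct count vectors are at distance at least $2\pi/q$ there, so our function is Lipschitz on the set, with a constant depending only on $q$ and $\varepsilon$.

Extend it to a $[0,1]$-valued function on the torus with the same Lipschitz constant. A Fejér mean of the extension, of degree depending only on $q$ and $\varepsilon$, takes values in $[0,1]$ and is uniformly within $\varepsilon$ of it. ∎

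### B.2. Approximating the chart

Put $\varphi_{y,t}(x)=P(R\le t\mid Y=y,X=x)$ and $b^{\otimes m}(x)=\prod_lb(x_l)$.

**Lemma 2.** *For $\varepsilon,\rho>0$ there are $J,m_0$ and $\eta>0$ with the following property. For $m\ge m_0$, a randomized rule turns the pilot into functions $b_1,\dots,b_J$ of a site and a value, with $|b_j|\le1$. Write $b_j(x)=b_j(x,y(x))$. For every $y$, with probability at least $\eta$, we have $m\operatorname{Var}b_j\le J$ for all $j$, and for every $t$ there are $|c_j|\le1$ with*
$$\Big\|\varphi_{y,t}-\sum_jc_jb_j^{\otimes m}\Big\|\le\varepsilon .$$

*Proof.* Take $h\in(0,1)$ small, and then an integer $q$ with $qh$ large. Divide the pilot into $4q+2$ blocks of size $\lfloor\gamma m\rfloor$, where $\gamma=1/(8q+4)$. Order measurements by value, breaking ties by the tag.

Let $z_0,\dots,z_q$ be the medians of the first $q+1$ blocks. By the central limit theorem for the median of uniform variables, the event
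$$\Big|P(Z\preceq z_j)-\frac12-\frac{(j-q/2)h}{\sqrt m}\Big|\le\frac h{4\sqrt m},\qquad0\le j\le q,$$
has probability bounded below for large $m$, uniformly in $y$. Work on it, and consider a new sample $Z_1,\dots,Z_m$.

By Chebyshev's inequality, the measurement of rank $k$ lies outside $(z_0,z_q]$ with probability at most $C/(qh)^2$. Also, with probability tending to one, each cell $(z_{j-1},z_j]$ contains at most $2h\sqrt m$ sample points.

When the measurement of rank $k$ lies in $(z_{j-1},z_j]$, replace $\delta^*$ by the measured value $\delta_j'$ of $z_j$. Given the sample, $R(c)$ is convex in $c$, so $\{c:R(c)\le t\}$ is an interval. At most two cells contain values both inside and outside this interval, and they do not depend on $\xi$. Since $\xi$ takes at least $\rho\sqrt m$ values, the replacement changes the decision with probability at most $4h/\rho+o(1)$.

Let $N_j=\sum_l\mathbf 1\{Z_l\preceq z_j\}$. For suitable $h,q,m_0$, the function $\varphi_{y,t}$ is thus within $\varepsilon^2/2$ in $L^1$ of
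$$E_\xi\sum_{j=1}^q\mathbf 1\{N_{j-1}<k\le N_j\}\,\mathbf 1\{R(\delta_j')\le t\}.\tag{7}$$

For fixed $\xi$, the sum in (7) is a Boolean function of $3q+1$ indicators of the kind treated in Lemma 1. These concern $q+1$ counts, $q$ maxima and $q$ sums, and their functions $w$ do not depend on $t$ or $\xi$. Apply Lemma 1 to each, with its own block and accuracy $\varepsilon^2/(6q+2)$. All the blocks succeed with probability bounded below.

Substitute the approximations into the multilinear extension of the Boolean function. This extension maps the unit cube into $[0,1]$ and is 1-Lipschitz in each argument. After averaging over $\xi$, we obtain a $J'$-simple function with admissible features $a$, where $J'=J'(\varepsilon,\rho)$. It is within $\varepsilon^2$ of $\varphi_{y,t}$ in $L^1$, and hence within $\varepsilon$ in $L^2$.

Expanding the trigonometric polynomial writes this function as
$$\sum_uc_u\prod_le^{\mathrm i\,u\cdot a(Z_l)},\qquad u\in\{-J',\dots,J'\}^{J'},\quad|c_u|\le1 .$$
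Each factor has variance at most $\operatorname{Var}(u\cdot a)\le J'^5/m$. Let $b_u$ be the average of $e^{\mathrm iu\cdot a}$ over the tag. Averaging over the tags leaves $\varphi_{y,t}$ unchanged, and it increases neither the variances nor the $L^2$ error. Take $J$ large enough and pad the list with constant functions. ∎

### B.3. The principal components

Assume $m\ge8$. Condition on $Y$ and $\beta$. Since the pairs are independent, (2) has conditional mean
$$\theta(v)=2\sqrt p\,\operatorname{Cov}(\beta,v)\,\big(1-\tfrac12\operatorname{Var}\beta\big)^{p-1}.\tag{8}$$
Put $Q(v)=E\theta(v)^2$ and $\zeta=\sup\{Q(v):v\perp V,\ \|v\|\le1\}$.

**Lemma 3.** $E\zeta\le8/r+Cd^{-1/4}$.

*Proof.* Write $z=\frac12\operatorname{Var}\beta\in[0,\frac12]$. The quadratic form $Q$ is nonnegative, and its trace is $8E\{pz(1-z)^{2p-2}\}\le8$. So its $(r+1)$st eigenvalue is at most $8/r$. By the choice of $V$,
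$$\zeta\le8/r+2\sup_{\|v\|\le1}|\hat Q(v)-Q(v)|.$$

*Bias.* Put $u_j=(\Delta_j\beta)^2/4\in[0,1]$. Then
$$\sum_j\omega_j^2\le4\sum_ju_j\prod_{j'\ne j}(1-u_{j'})\le4,\tag{9}$$
because the middle sum is the probability of exactly one success in independent trials. By Cauchy–Schwarz, the conditional second moment of $L(v)$ is at most 8 when $\|v\|\le1$. Since $|L-\psi(L)|\le L^2/(4d^{1/4})$, clipping changes the conditional mean by at most $2d^{-1/4}$. The two groups are conditionally independent, so $|E\hat Q(v)-Q(v)|\le12d^{-1/4}$.

*Fluctuation.* Write $L(v)=\langle\ell,v\rangle$. Let $(x_j,x_j')$ be the $j$th pair, and let $n_x$ be the number of pairs in the group that contain the site $x$. By Cauchy–Schwarz,
$$\|\ell\|^2\le\frac Gp\sum_j\omega_j^2\,(n_{x_j}+n_{x_j'}),\qquad n_{x_j}=1+\sum_{j'\ne j}\mathbf 1\{x_j\text{ is in pair }j'\}.$$
In a term indexed by $(j,j')$, bound $\omega_j^2$ as in (9) and delete the factor $1-u_{j'}$. The remaining weight does not involve pair $j'$, which contains $x_j$ with conditional probability at most $2/G$. For fixed $j'$, the remaining weights sum to at most 4. Hence
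$$E\|\ell\|^2\le\frac Gp\Big(8+\frac{16p}G\Big)\le\frac{10G}p .$$

Now symmetrize, write $4\psi\psi'=(\psi+\psi')^2-(\psi-\psi')^2$, and apply (F2) first to the squares and then to $\psi$. With $n_1=\lfloor n/2\rfloor$,
$$E\sup_{\|v\|\le1}|\hat Q(v)-E\hat Q(v)|\le Cd^{1/4}E\Big\|\frac1{n_1}\sum_i\epsilon_i\ell_i\Big\|\le Cd^{1/4}\Big(\frac G{pn_1}\Big)^{1/2}\le Cd^{-1/4}.\qquad∎$$

### B.4. Proof of Theorem 1

**(i)** It suffices to obtain risk $4\varepsilon$. Take $J,m_0,\eta$ from Lemma 2, with $m_0\ge8$. If $m<m_0$, use Theorem 2(ii), which is proved independently below.

Otherwise, fix $\Pi$ and $t$. Let $\tilde E$ denote expectation when $Y\sim\Pi$ and, given $Y$, the pilot is conditioned on the event in Lemma 2. Then
$$\Big\|F(t\mid\cdot)-\sum_jg_j\Big\|\le\varepsilon,\qquad g_j=\tilde E\,[c_jb_j^{\otimes m}].$$
Below, $C_1$ denotes constants depending only on $J$ and $\eta$. Condition on $V$, and let $P$ be the orthogonal projection onto it.

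On the event in Lemma 2, $(1-\frac12\operatorname{Var}\beta)^{2p-2}\ge e^{-J/4}$. That event has conditional probability at least $\eta$ given $Y$, and each real or imaginary part is chosen with probability $1/(2J)$. Functions orthogonal to $V$ have mean zero. So (8), applied to real and imaginary parts, gives
$$m\,\tilde E|\langle b_j,v\rangle|^2\le C_1\zeta\|v\|^2\qquad\text{for all complex }v\perp V.\tag{10}$$

Let $(c,b)$ and $(c',b')$ be independent copies of $(c_j,b_j)$ under $\tilde E$. Then
$$\|g_j-P^{\otimes m}g_j\|^2=\tilde E\big[c\bar c'\{\langle b,b'\rangle^m-\langle Pb,Pb'\rangle^m\}\big]\le m\,\tilde E|\langle b,(I-P)b'\rangle|,$$
since both inner products lie in the unit disk. As $V$ contains the constants, $\|(I-P)b'\|^2\le J/m$. Applying (10) conditionally on $b'$ gives
$$\|g_j-P^{\otimes m}g_j\|^2\le C_1\zeta^{1/2}.$$

Next write $Pb=b_0+v$, where $b_0$ is the mean of $b$. Then $|b_0|\le1$, $v$ has mean zero and $\|v\|^2\le J/m$. In the expansion
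$$(Pb)^{\otimes m}(x)=\sum_{I\subset\{1,\dots,m\}}b_0^{\,m-|I|}\prod_{l\in I}v(x_l),$$
the terms are orthogonal. Those with $|I|\le\nu$ sum to an element of the complex span of $W$. The others have total squared norm at most $\sum_{i>\nu}J^i/i!$.

Finally, each coefficient in (3) is unbiased and has variance at most $2/n\le2/d$. Combining these bounds with Lemma 3 and Jensen's inequality,
$$\operatorname{risk}(\hat F)\le\varepsilon+J\Big(\sum_{i>\nu}\frac{J^i}{i!}\Big)^{1/2}+C_1\Big(\frac8r+\frac C{d^{1/4}}\Big)^{1/4}+\Big\{\frac{2(r+1)^\nu}d\Big\}^{1/2}.$$
Choose $\nu$, then $r$, and then $d_0$, so that each term is at most $\varepsilon$.

**(ii)** Since $n\ge d$, removing $q$ profiles at most halves $d$ when $d_0$ is large. Tune $\hat F$ to have risk at most $\varepsilon^2/(4q)$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\max_j|\hat F(t_j\mid X)-F(t_j\mid X)|\le\varepsilon/2 .$$
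On this event the first inequality in (5) holds. Moreover $\hat c(X)\le t^+$, where $t^+$ is the smallest $t_j\ge c_{\alpha-\varepsilon}(X)$, or $\infty$ if there is none.

Given $X$, exchangeability of $t_1,\dots,t_q$ and one further score shows that the open interval $(c_{\alpha-\varepsilon}(X),t^+)$ has expected $H$-mass at most $1/(q+1)$. Its mass therefore exceeds $\varepsilon$ with probability at most $\varepsilon/2$.

**(iii)** Take disjoint sets $A_1,A_2$ of $\lfloor G/m\rfloor$ sites each, and a large number $a$. Let $\Pi$ be a point mass at a profile that equals $a$ on $A_1$ and zero outside $A_1\cup A_2$. Draw its values on $A_2$ independently and uniformly from $\{0,a^2\}$.

Consider designs with one point in $A_1\cup A_2$ and all other points outside. For large $a$, their scores lie in three disjoint closed intervals $I_0<I_1<I_2$, according as the value at that point is $0$, $a$ or $a^2$. For each $i$, such a design with its point in $A_i$ has probability at least $\frac12(1-2/m)^{m-1}\ge1/18$. In particular, $H(I_1)\ge1/18$.

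A site is missed in Phase I with probability $(1-1/G)^{nm}\ge e^{-2d}$. So with probability at least $e^{-2d}/18$, the new design is of this type and its point is a missed site of $A_2$. Given the data and the design, the cases $I_0$ and $I_2$ are then equally likely.

For $t\in I_1$, the value $F(t\mid X)$ is then a fair bit, so the risk is at least $e^{-2d}/36$. As for limits, one below $I_2$ violates the first inequality of (5) in case $I_2$. Any other limit violates the second inequality in case $I_0$. Thus (5) fails with probability at least $e^{-2d}/36$ for some $\Pi$. ∎

### B.5. Proof of Theorem 2

**(i)** Put $r=\lceil10\sqrt d\rceil$ and $h=\lfloor G/(2m)\rfloor$. By assumption, $h/r$ exceeds a large constant. Take disjoint sets $A_1,A_2$ of $h$ sites each. Give each of their sites an independent uniform vector $\theta(x)\in\{0,1\}^r$.

Given $\theta$, generate a profile by drawing $j$ uniformly from $\{1,\dots,r\}$. Set $Y(x)=a\{1-\theta_j(x)\}$ on $A_1\cup A_2$, and zero elsewhere. Choose $t$ and then $a$ so that $R\le t$ when all measured values vanish, and $R>t$ when both $0$ and $a$ occur.

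With probability at least $c$, the design has one point $x\in A_1$, one point $x'\in A_2$, and its other $m-2\ge1$ points outside these sets. Then
$$F(t\mid X)=\theta(x)\cdot\theta(x')/r .$$
By Jensen's inequality, it suffices to bound from below the expected error of any estimator $\hat f(x,x')$ of this quantity, averaged over $A_1\times A_2$.

*Information.* Suppose a Phase I design meets $A_1\cup A_2$ in $i$ distinct sites. Given $\theta$, the observed bits follow the empirical law of $r$ independent uniform strings in $\{0,1\}^i$. Its expected $\chi^2$-divergence from the uniform law is $(2^i-1)/r$. Since $E2^i\le(1+1/m)^m\le e$, the mutual information between $\theta$ and all of Phase I is at most $2n/r$.

Now reveal $\theta$ on $A_1$. The information about the $rh$ independent bits on $A_2$ is at most $2n/(r^2h)\le8d/r^2\le0.08$ nats per bit. By Fano's inequality, any estimator of these bits errs on an expected fraction of at least $1/4$.

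*Separation.* Fix $z\in\{-1,0,1\}^r$, with Euclidean norm $|z|$. The Paley–Zygmund inequality and symmetry give $P(|z\cdot\theta(x)|\ge|z|/4)\ge3/32$. By Hoeffding's inequality, with probability at least $1-3^re^{-h/128}\ge7/8$, every such $z$ satisfies
$$\frac1h\sum_{x\in A_1}|z\cdot\theta(x)|\ge\frac{|z|}{128}\ge\frac{|z|^2}{128\sqrt r}.\tag{11}$$

Let $\hat\theta(x')\in\{0,1\}^r$ minimize $\sum_{x\in A_1}|\hat f(x,x')-\theta(x)\cdot\hat\theta(x')/r|$. On (11), the triangle inequality shows that the error of $\hat f(\cdot,x')$, averaged over $A_1$, is at least $|\hat\theta(x')-\theta(x')|^2/(256r^{3/2})$. Average over $x'$ and take expectations. The result is at least $(\frac14-\frac18)/(256\sqrt r)\ge cd^{-1/4}$.

**(ii)** We may assume $d\ge m\log(ed)$, since otherwise the bound is trivial. Put $r=\lceil\{d/(m\log(ed))\}^{1/2}\rceil$.

A *candidate* $u$ consists of $r$ full profiles and $r$ ranks. Let $F_u(\cdot\mid x)$ be the empirical distribution function of their $r$ scores on the design $x$. Write $\kappa(F,F')=E\sup_t|F(t\mid X)-F'(t\mid X)|$. Draw a candidate from the true law of $(Y,k)$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality for each $x$. This gives a candidate $u^*$ with $\kappa(F_{u^*},F)\le Cr^{-1/2}$.

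For candidates $u,u'$, let $t_{uu'}(x)$ be the smallest of their $2r$ scores at which $|F_u-F_{u'}|$ is maximal. Let $\sigma_{uu'}(x)$ be the sign of $F_u-F_{u'}$ there. For a third candidate $v$, put
$$g_{uu'v}(x,z)=\sigma_{uu'}(x)\big[\mathbf 1\{z\le t_{uu'}(x)\}-F_v(t_{uu'}(x)\mid x)\big],\qquad\Gamma(v)=\sup_{u,u'}|Eg_{uu'v}(X,R)|.$$
Then $\Gamma(v)\le\kappa(F_v,F)$ and $\kappa(F_v,F_u)\le\Gamma(v)+\Gamma(u)$. Let $\hat v$ minimize the empirical version $\Gamma_n$ of $\Gamma$. It follows that
$$\kappa(F_{\hat v},F)\le3\kappa(F_{u^*},F)+2\sup_v|\Gamma_n(v)-\Gamma(v)|.$$

The functions $g$ are bounded by one, and they are indexed by $3rG$ real numbers and $3r$ ranks. Their value at a record is determined by the order of the $3r$ candidate scores and the observed score.

Fix the ranks and the $n$ records. The signs of $Cnrm^2$ affine functions determine all the centers and resolve all the absolute values in (1). Each score is then a maximum of $m+2$ affine functions, so $Cnr^2m^2$ further signs determine the orders. By (F3), and since $r,m\le d$, the logarithm of the number of restrictions is at most $CrG\log(ed)$. Therefore
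$$E\kappa(F_{\hat v},F)\le Cr^{-1/2}+C\{rm\log(ed)/d\}^{1/2},$$
which is the claimed bound. Condition 2 was not used.

**(iii)** For $B\subset\mathcal X$, let $\varphi_B(x)$ indicate that the design $x$ avoids $B$. Then $f=F(t\mid\cdot)$ equals $E\varphi_A$, where $A=\{x:|Y(x)-\mu(x)|>ts(x)\}$.

Suppose that $\hat\Psi(B)$ estimates $\langle f,\varphi_B\rangle$ with maximal error $\Delta$ over all $B$. Let $\hat f$ be the convex combination of the $\varphi_B$ that minimizes $\max_B|\langle\hat f,\varphi_B\rangle-\hat\Psi(B)|$. Both $f$ and $\hat f$ are such combinations, so
$$\|\hat f-f\|^2\le2\max_B|\langle\hat f-f,\varphi_B\rangle|\le4\Delta.$$
It remains to achieve $E\Delta\le C\Lambda^{3/2}d^{-1/2}$, where $\Lambda=\log(ed)$.

Put $b=|B|/G$. If $mb>\Lambda$, take $\hat\Psi(B)=0$, with error at most $e^{-\Lambda}$. Otherwise, let $N_S$ count the design points in a set $S$, and put
$$h_B=\prod_l\{1-b-\mathbf 1_{A\setminus B}(X_l)\}=(1-b)^{m-N_{A\setminus B}}(-b)^{N_{A\setminus B}}.$$
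This statistic is observable. Given $A$, its mean is $(1-|A\cup B|/G)^m=\langle\varphi_A,\varphi_B\rangle$.

Let $\hat\Psi(B)$ be the Phase I average of $h_B\mathbf 1\{N_A\le6\Lambda\}$. Each factor of $|h_B|2^{N_A}$ is at most $1+\mathbf 1_B(X_l)+2b$. So the truncation bias is at most $2^{-6\Lambda}(1+3b)^m\le e^{-\Lambda}$.

For fixed $N_A$, the statistic $h_B$ is a 3-Lipschitz function of $(N_{A\cap B},mb)$. When $N_A\le6\Lambda$, the count $N_{A\cap B}$ is the Euclidean inner product of $\mathbf 1_B$ with a vector of norm at most $6\Lambda$. Also $|B|\le\Lambda G/m$. Symmetrization and the second part of (F2) bound the expected uniform deviation by
$$C\Lambda\Big(\frac{\Lambda G}{mn}\Big)^{1/2}+\frac{C\Lambda}{\sqrt n}\le C\Lambda^{3/2}d^{-1/2}.\qquad∎$$

### B.6. Proof of Proposition 1

**(a)** Put $h=m^{0.4}$. Reserve $\lfloor G/h\rfloor$ sites and label them by equally spaced numbers $u\in[-m/h,m/h]$. Give them the values $(h/m)\lfloor u/h\rfloor$. Give all other sites independent random signs, and let $\Pi$ be the point mass at this profile.

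On the new design, let $Z=O_P(\sqrt m)$ be the sum of the signs. The number of reserved points is $N=(m/h)\{1+O_P(m^{-0.3})\}$, and their values sum to $O_P(m^{0.2})$. With probability tending to one, the median is the reserved point of rank $(N+Z)/2+O(1)$. Its label is
$$\frac{2m}h\Big\{\frac Z{2N}+O_P(N^{-1/2})\Big\}=Z+O_P(m^{0.3}).$$
All residuals are nonnegative, so
$$\frac{R-2m}h=\frac Zh-\Big\lfloor\frac Zh+o_P(1)\Big\rfloor+o_P(1).\tag{12}$$

Each site is missed in Phase I with probability $\{1+o(1)\}m^{-0.1}$, and these events are negatively correlated. The expected number of coinciding pairs in the new design is at most $1/2$. So with probability tending to one, at least $m^{0.85}$ of the signs in $Z$ are unseen and appear exactly once.

Condition on the data, the design and the other signs. For $j\ne0$, the $j$th Fourier coefficient of $Z/h$ modulo one has modulus at most $|\cos(2\pi j/h)|^{m^{0.85}}$, which tends to zero. Thus $Z/h$ is asymptotically uniform modulo one. By (12), $F(2m+h/2\mid X)$ is asymptotically a fair bit independent of the data and the design. The risk is therefore at least $1/2-o(1)$.

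**(b)** Let $\theta_1,\dots,\theta_{G/2}$ be fair bits. Given them, let the $Y(2j-1)$ be independent fair bits, and put $Y(2j)=Y(2j-1)+\theta_j$ modulo 2.

The numbers of neighboring pairs in a design that start at an odd site and at an even site converge to independent Poisson variables of mean $1/2$. So with probability bounded below, the only neighboring pair in the new design is some $(2j-1,2j)$, and then $R=\theta_j$. Phase I carries no information on $\theta_j$ unless one of its designs contains both sites. This has probability at most $nm^2/G^2=1/2$. The risk at $t=1/2$ is therefore bounded below, although $d=m/2$. ∎
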